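# Power-Imbalance Allocation from Any Set of Sensors: The Small-Signal Speed Limit of Secondary Frequency Control in Lossless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Power-Imbalance Allocation Control* (PIAC) compensates a power imbalance at any desired speed and without overshoot, provided that every machine and every frequency dependent device is measured. In this paper, we determine what can be achieved with an arbitrary set of sensors. The setting is the lossless nonlinear swing model with known parameters, exact measurements, instantaneous actuators and small disturbances. Speed is measured by the *lag*, the worst-case imbalance per unit ramp rate of the disturbance. We prove that the optimal lag $T^*$ over all causal controllers, linear or not, is approached by a finite-dimensional extension of PIAC. For every $\varepsilon>0$, overshoot can be eliminated for all disturbance locations at once with a lag of at most $8T^*+\varepsilon$. Moreover,
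$$\tau/3\le T^*\le 6\tau\log_2(4\kappa).$$
The time $\tau$ is obtained from two DC power flows with the sensors as slack nodes, and $\kappa$ depends on the size and damping of the unmeasured part of the network. Examples show that the logarithm cannot be removed. In a multi-area network, one sensor per area and the tie-line flows suffice to make each controller exactly independent of the disturbances in other areas.

## 1 Introduction

Secondary frequency control restores the nominal frequency of a power system by adjusting generation until it matches the load. It has traditionally acted over tens of seconds or minutes. Batteries and inverters can follow a command much faster, which raises the question of how fast secondary control can be when the actuators no longer limit it.

Integral control is slow at low gain and overshoots at high gain. Xi, Dubbeldam, Lin and van Schuppen [1] removed this conflict with *Power-Imbalance Allocation Control* (PIAC). They sum the swing equations over the network, so that the line flows cancel and the total imbalance can be recovered from the frequencies. The total control input then converges exponentially at a freely chosen rate.

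The cancellation requires a measurement at every node that has inertia or damping. Automatic Generation Control (AGC), in contrast, typically uses one frequency per area. It is reported in [1] that PIAC still restores the frequency in simulations when measurements are missing, but that the exponential response is lost. This leaves open whether the conflict between speed and overshoot is caused by integral control or by the lack of measurements.

We answer this question for the model of [1], with known parameters and small disturbances. The results hold for every connected topology and every nonempty set of sensors.

1. **Unmeasured inertia or damping imposes a speed limit.** The limit applies to all causal controllers, including nonlinear, adaptive and predictive ones. We characterize it exactly as the value of a convex problem and give an extension of PIAC that approaches it.
2. **Allowing overshoot gains at most a factor of 8 in speed.** This constant does not depend on the network, its damping or its sensors.
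3. **The limit is explicit up to a logarithmic factor.** It is computed from two DC power flows, and the logarithm is necessary. In particular, arbitrarily high speed is possible if and only if the measurement assumption of [1] holds.

We also bound the frequency nadir, and show that the decoupling of control areas found in [1] can be retained with a single sensor per area.

Section 2 introduces the model. Section 3 formulates the problems and reviews related work. The control law and the main theorems are stated in Section 4 and proved in Section 5. Section 6 gives examples on sharpness, and Section 7 concludes.

## 2 The model

The network is a connected graph with node set $\mathcal V$ and effective line susceptances $B_{ij}=B_{ji}>0$. We set $B_{ij}=0$ when there is no line. As in [1], the phase angles satisfy
$$M_i\ddot\theta_i+D_i\dot\theta_i=P_i+p_i(t)-\sum_{j\in\mathcal V}B_{ij}\sin(\theta_i-\theta_j)+u_i,\qquad i\in\mathcal V. \tag{1}$$
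Machines $i\in\mathcal V_M$ have $M_i,D_i>0$. Frequency dependent devices $i\in\mathcal V_F$ have $M_i=0<D_i$. The remaining nodes are passive and have $M_i=D_i=0$.

The frequency deviation is $\omega_i=\dot\theta_i$, the nominal injection is $P_i$, and $p_i$ is an unknown disturbance. The control input $u_i$ vanishes outside a nonempty set $\mathcal V_K\subseteq\mathcal V_M\cup\mathcal V_F$. Its total is $u_s=\sum_i u_i$.

We consider trajectories in the set $\Theta$ where $|\theta_i-\theta_j|<\pi/2$ on every line. There the equations of the passive nodes determine their angles uniquely and smoothly.

**Assumption 1.** The control costs $J_i$, $i\in\mathcal V_K$, are twice continuously differentiable with $J_i''>0$. For $p=0$ there is an equilibrium $\theta^*\in\Theta$ whose inputs $u_i^*$ have equal marginal costs. The system rests at this equilibrium for $t<0$.

For $u_s$ near $u_s^*=\sum_iu_i^*$, the economic dispatch of $u_s$ is given by
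$$J_i'(u_i)=\lambda\quad(i\in\mathcal V_K),\qquad \sum_{i\in\mathcal V_K}u_i=u_s. \tag{2}$$
Each $u_i$ is then an increasing $C^1$ function of $u_s$.

The *power imbalance* is
$$y=\sum_{i\in\mathcal V}(P_i+p_i+u_i)=\mathbf 1^Tp+u_s-u_s^*.$$
Put $M_s=\sum_iM_i$ and $D_s=\sum_iD_i$. When $M_s>0$, the *abstract frequency deviation* $\omega_s$ of [1] is defined by
$$M_s\dot\omega_s+D_s\omega_s=y,\qquad \omega_s(0)=0. \tag{3}$$
It is the frequency of the center of inertia when damping is proportional to inertia.

Let $L$ be the Laplacian with line weights $B_{ij}\cos(\theta_i^*-\theta_j^*)$, and let $M=\operatorname{diag}(M_i)$ and $D=\operatorname{diag}(D_i)$. The linearization of (1) is described by
$$Z(s)=Ms^2+Ds+L.$$

We use the same letter for a transfer function and its impulse response. Disturbances are piecewise Lipschitz and vanish for $t<0$. For vector signals we write
$$\|w\|=\operatorname*{ess\,sup}_t|w(t)|_1,\qquad \operatorname{Var}(p)=\int|dp|_1,\qquad \|f\|_*=\int_0^\infty|f(t)|_\infty\,dt.$$

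## 3 Secondary frequency control with partial measurements

### 3.1 Problem formulation

**Assumption 2.** The controller knows the parameters of (1) and the nominal equilibrium. It receives the angles $\theta_i$, equivalently the frequencies $\omega_i$, at a nonempty set $S\subseteq\mathcal V$ of sensor nodes. Measurement and actuation are exact and free of delay.

The unmeasured nodes form the set $U=\mathcal V\setminus S$. A controller is *admissible* if it is a causal map from $\theta_S$ to $u$ that returns $u^*$ as long as $\theta_S$ has remained equal to $\theta_S^*$. It need not be linear, continuous, time invariant or economically optimal.

**Definition 1.** The *lag* and, when $M_s>0$, the *nadir coefficient* of an admissible controller are
$$\mathrm{Lag}=\lim_{\rho\downarrow0}\ \sup_{0<\|p\|\le\rho}\frac{|y(t)|}{\|\dot p\|},\qquad
\mathrm{Nad}=\lim_{\rho\downarrow0}\ \sup_{0<\|p\|\le\rho}\frac{|\omega_s(t)|}{\operatorname{Var}(p)}.$$
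The suprema range over all closed-loop trajectories on all bounded intervals $[0,t]$, with $p$ Lipschitz in the first supremum.

The controller is *overshoot-free* if the following holds for some $\rho>0$ and all $\|p\|\le\rho$. If every $p_i$ is nondecreasing, then $y\ge0$ at all times. If every $p_i$ is nonincreasing, then $y\le0$ at all times.

The lag is a time. PIAC with gain $k$ gives $\dot y=\mathbf 1^T\dot p-ky$, so it is overshoot-free and has lag $1/k$. After a small load step at any node, an overshoot-free controller never supplies more than the step, and $\omega_s$ never changes sign. This is the transient property sought in [1, Problem 3].

**Problem 1.** For a given network and sensor set, determine the smallest lag and nadir coefficient that admissible controllers can approach.

**Problem 2.** Determine how much speed is lost by requiring economic dispatch and no overshoot, and construct a controller with both properties.

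### 3.2 A brief review of related work

*Integral control and PIAC.* Gather-and-broadcast control [2] integrates a weighted average of measured frequencies. Stability of AGC at low gain is proved in [3]. PIAC [1] and its multilevel version [4] obtain fast transients from measurements at all nodes with inertia or damping.

*Disturbance estimation.* The fast area controllers of [5,6] estimate the imbalance from one frequency and the tie-line flows. They use lumped or data-driven area models in which the disturbance enters through the same channel as the control. The survey [7] presents a related observer design. Here the disturbance may enter anywhere, and its unknown location is what limits the speed.

*Performance limits.* A Bode-type conservation law for synchronization recovery is derived in [8]. In [9], a limit for linear controllers at a data center connection is derived from the inability to distinguish two disturbance sources. We are not aware of matching bounds for secondary control that cover all sensor sets and all causal controllers.

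*Control without overshoot.* The existence and design of nonovershooting or monotone responses are studied in [10–12], and overshoot limits are derived by duality in [13]. Lemma 5 below addresses a different question. It bounds the loss of speed by a universal constant when one filter must remove the overshoot of arbitrarily many responses.

*Sources of the methods.* The control law has the internal model structure [14] and uses a dynamic Kron reduction [15]. The optimality of linear filters is a causal form of Smolyak's lemma in optimal recovery [16]. The disturbances used for the lower bound are undetectable inputs in the sense of [17]. The weight in Lemma 5 is built by a Neumann series, as in the iteration of Rubio de Francia [18].

## 4 Power-imbalance allocation from an arbitrary sensor set

### 4.1 Single-area implementation

The coordinator simulates the unmeasured nodes without disturbances. It then computes the power that this simulation leaves unexplained at each sensor.

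Let $\mathcal Q$ be the set of real, rational, stable and strictly proper vectors $q(s)=(q_i(s))_{i\in S}$ with $q(0)=\mathbf 1$.

**Definition 2 (PIAC with sensor set $S$).** For $q\in\mathcal Q$, put $\hat\theta_i=\theta_i$ for $i\in S$, and let
$$M_i\ddot{\hat\theta}_i+D_i\dot{\hat\theta}_i=P_i-\sum_jB_{ij}\sin(\hat\theta_i-\hat\theta_j)+u_i,\qquad i\in U, \tag{4a}$$
$$r_i=M_i\ddot\theta_i+D_i\dot\theta_i+\sum_jB_{ij}\sin(\theta_i-\hat\theta_j)-P_i-u_i,\qquad i\in S, \tag{4b}$$
$$u_s=u_s^*-\sum_{i\in S}q_i*r_i. \tag{4c}$$
The total $u_s$ is dispatched by (2). The simulation starts at rest at $\theta_U^*$, and the filter starts at zero.

Since $q$ is strictly proper, the derivatives in (4b) can be absorbed into the filter state. Thus no accelerations are measured. If $S\supseteq\mathcal V_M\cup\mathcal V_F$ and $q_i=k/(s+k)$, then (4) reduces to
$$\dot u_s=-k\sum_i(M_i\dot\omega_i+D_i\omega_i),$$
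which is the control law of [1].

Order the nodes as $S,U$ and define
$$H(s)=\begin{pmatrix}I\\ H_U(s)\end{pmatrix},\qquad H_U(s)=-Z_{UU}(s)^{-1}L_{US},\qquad h=H\mathbf 1. \tag{5}$$
By Lemma A.1 in the Appendix, $H$ is proper and stable. Since $L\mathbf 1=0$, we have $h(0)=\mathbf 1$. Put
$$e_q(s)=\frac{\mathbf 1-H(s)q(s)}{s},\qquad T^*=\inf_{q\in\mathcal Q}\|e_q\|_*. \tag{6}$$
This minimization is convex. The $j$th component of $e_q(t)$ will be the linearized imbalance after a unit step at node $j$.

Next, solve two DC power flows with the sensors as slack nodes, one with the inertias as injections and one with the damping coefficients:
$$L_{UU}\,m=(M_i)_{i\in U},\qquad L_{UU}\,d=(D_i)_{i\in U}.$$
Define
$$\tau=\max_{j\in U}\frac{d_j+\sqrt{d_j^2+4m_j}}{2},\qquad
\kappa=\frac{\sum_{i\in U}(D_i+M_i/\tau)}{D_{\min}}, \tag{7}$$
where $D_{\min}$ is the smallest positive $D_i$ in $U$. If $U$ has no node with $D_i>0$, set $\tau=0$ and $\kappa=1$. Otherwise $\tau>0$, $\kappa\ge1$, and
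$$\max_{j\in U}\Big(\frac{m_j}{\tau^2}+\frac{d_j}{\tau}\Big)=1. \tag{8}$$

**Theorem 1.** *Consider the system (1) under Assumptions 1 and 2.*

*(a) For every $q\in\mathcal Q$ and every sufficiently small constant disturbance, the control law (4) has a locally exponentially stable equilibrium, modulo a common rotation of the angles. At this equilibrium the frequency is nominal and the dispatch is optimal. The lag of the control law is $\|e_q\|_*$.*

*(b) Every admissible controller has lag at least $T^*$. Hence $T^*$ is the infimum of the lag over all admissible controllers.*

*(c) For every $\varepsilon>0$ there is a $q\in\mathcal Q$ for which (4) is overshoot-free and has lag at most $8T^*+\varepsilon$.*

*(d) The optimal lag satisfies*
$$\frac{\tau}{3}\le T^*\le6\tau\log_2(4\kappa). \tag{9}$$
*For $\tau>0$, the upper bound is met by $q_i(s)=(1+3\tau s)^{-2K}$ with $K=\lfloor\log_2\kappa\rfloor+1$.*

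*(e) If $M_s>0$, every admissible controller satisfies*
$$\mathrm{Nad}\ge\frac{\tau}{3(M_s+\tau D_s)},$$
*while the control law (4) satisfies $\mathrm{Nad}\le\|e_q\|_*/M_s$.*

For a given operating point, $T^*$ does not depend on the costs or on the locations of the actuators. If $\tau\le M_s/D_s$, parts (c)–(e) also determine the optimal nadir coefficient. It is $\tau/M_s$ up to a factor of order $\log(4\kappa)$, whether or not overshoot is allowed.

**Corollary 1.** *Under Assumptions 1 and 2, $T^*=0$ if and only if $S\supseteq\mathcal V_M\cup\mathcal V_F$. If $L_{ii}\le\bar L$ at every sensor, then*
$$T^*\ge\frac13\max\left\{\sqrt{\frac{\sum_{i\in U}M_i}{|S|\bar L}},\ \frac{\sum_{i\in U}D_i}{|S|\bar L}\right\}.$$

*Proof.* The first statement follows from (9). The vector $L_{UU}\mathbf 1$ is nonnegative. Its entries sum to the total weight of the lines between $S$ and $U$, which is at most $|S|\bar L$. Since $m_j\le\tau^2$,
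$$\sum_{i\in U}M_i=(L_{UU}\mathbf 1)^Tm\le|S|\bar L\tau^2.$$
In the same way, $\sum_{i\in U}D_i\le|S|\bar L\tau$. Now apply (9). $\Box$

Consider growing networks with bounded weighted degrees, in which a fixed fraction of the nodes has damping bounded away from zero. By Corollary 1, the lag can stay bounded only if a fixed fraction of the nodes is measured.

**Remark 1.** The vector $Hq$ describes the motion of a mass-spring network whose nodes in $S$ are moved according to $q$. Secondary control thus corresponds to carrying this structure from position $0$ to position $\mathbf 1$ while holding it only at the sensors. PIAC holds every mass and moves the structure rigidly. With fewer sensors the motion must avoid exciting vibrations, as in input shaping [19].

### 4.2 Multi-area implementation

Let the network be partitioned into areas $A_\ell$. Suppose that each area is connected by its internal lines, contains a sensor and a controlled node, and measures the flow on each of its tie lines.

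Each area applies Definition 2 to its internal network, with its own filter $q_\ell$. In (4a) and (4b), it replaces $P_i$ by $P_i$ minus the measured tie-line flow leaving node $i$. Let $e_{q_\ell}$ and $T_\ell^*$ be the quantities (6) of the internal network. The bounds (9) apply to $T^*_\ell$, with $\tau$ and $\kappa$ computed from that network.

**Theorem 2.** *Under these conditions and Assumptions 1 and 2, the following statements hold.*

*(a) For all choices of filters and all sufficiently small constant disturbances, the closed loop is locally exponentially stable modulo rotation. It restores the frequency and the net export of every area.*

*(b) If $p=0$ in $A_\ell$, then $u_i(t)=u_i^*$ for all $i\in A_\ell$. This holds for disturbances of any size in the other areas, as long as the trajectory exists in $\Theta$.*

*(c) For disturbances confined to $A_\ell$, the lag is $\|e_{q_\ell}\|_*$. For every $\varepsilon>0$, the filter $q_\ell$ can be chosen so that the response to these disturbances is overshoot-free with lag at most $8T_\ell^*+\varepsilon$.*

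## 5 Stability and performance analysis

Lemma 1 relates the nonlinear closed loop to $e_q$. Lemmas 2 and 3 give the lower bounds, Lemma 4 gives the upper bound, and Lemma 5 removes the overshoot. We write
$$e_0(s)=\frac{\mathbf 1-h(s)}{s}.$$
This function is stable and strictly proper, and its components in $S$ vanish.

### 5.1 The closed-loop system

Fix a stable realization of $q$. Eliminate the passive angles and factor out the common rotation. Let $A$ be the Jacobian of the resulting closed-loop system at the nominal equilibrium.

**Lemma 1.** *The eigenvalues of $A$ are those of the uncontrolled network modulo rotation, the roots of $\det Z_{UU}$, and those of the filter. Theorem 1(a) holds. There is a $\gamma>0$ such that, as $\|p\|\to0$,*
$$y(t)=\int_{[0,t]}k_p(t,t')^T\,dp(t'),\qquad
|k_p(t,t')-e_q(t-t')|_\infty\le o(1)\,e^{-\gamma(t-t')}, \tag{10}$$
*uniformly in $p$ and in $t\ge t'\ge0$.*

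*Suppose in addition that $-\beta$ is a simple eigenvalue of $A$, that all other eigenvalues have real part less than $-\beta$, and that $e_q(t)\ge ce^{-\beta t}\mathbf 1$ for some $c>0$ and all $t\ge0$. Then (4) is overshoot-free.*

*Proof.* Put $\delta=\theta_U-\hat\theta_U$. Substituting (1) into (4b) gives
$$r_i=p_i+\sum_{j\in U}B_{ij}\big[\sin(\theta_i-\hat\theta_j)-\sin(\theta_i-\theta_j)\big]. \tag{11}$$
Subtract (4a) from (1), sum over $U$, and compare with (11). This yields the exact identity
$$\sum_{i\in S}r_i=\mathbf 1^Tp-\sum_{j\in U}(M_j\ddot\delta_j+D_j\dot\delta_j). \tag{12}$$

By (11), the closed loop has the form $\dot z=\mathcal F(z,p)$ with $\mathcal F$ of class $C^1$. The state $z$ consists of the network state, the state of $\delta$, and the filter state. In the linearization,
$$Z_{UU}\delta=p_U,\qquad r=p_S-L_{SU}\delta=H^Tp,\qquad u_s-u_s^*=-q^TH^Tp. \tag{13}$$
Thus $\delta$ drives the filter, which drives the network, and $A$ is block triangular. This identifies its eigenvalues. By Lemma A.1, $A$ is Hurwitz.

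The implicit function theorem gives a $C^1$ family $z^*(p)$ of exponentially stable equilibria. At each of them, (12) and $q(0)=\mathbf 1$ give $u_s-u_s^*=-\mathbf 1^Tp$. Hence $y=0$, and summing (1) shows that the common frequency deviation is zero. The dispatch is optimal by (2).

Now let $p$ vary, and put $\xi=z-z^*(p(t))$. Since $u_s-u_s^*$ is linear in the filter state and $y$ vanishes at $z^*(p)$, we have $y=C\xi$ for a constant row $C$. By exponential stability, $z$ stays uniformly close to $z^*(0)$ when $\|p\|$ is small. The mean value formula gives
$$d\xi=A(t)\xi\,dt+\Gamma(t)\,dp,$$
where $A(t)\to A$ and $\Gamma(t)\to\Gamma=-\partial_pz^*(0)$ uniformly as $\|p\|\to0$. At a jump of $p$, the matrix $\Gamma(t)$ is the average of $-\partial_pz^*$ along the jump.

Let $\Phi$ be the transition matrix of $A(t)$, and set $k_p(t,t')^T=C\Phi(t,t')\Gamma(t')$. By (13), $Ce^{At}\Gamma=e_q(t)^T$. Gronwall's inequality now gives (10).

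Formula (10) implies $\mathrm{Lag}\le\|e_q\|_*$. For the reverse inequality, fix $N$. Let $\dot p(t')$ have a small constant magnitude, and place it at a component of $e_q(N-t')$ of largest modulus, with the matching sign. Let the magnitude tend to zero and then let $N\to\infty$.

It remains to prove the last statement. Choose coordinates $\xi=(a,b)$ in which $A=\operatorname{diag}(-\beta,A_2)$. Choose an inner product with $\langle b,A_2b\rangle\le-\beta'|b|^2$ for some $\beta'>\beta$. The lower bound on $e_q$ shows that $C$ does not annihilate the first coordinate, so we may scale $a$ to obtain $y=a+C_2b$. Every column of $\Gamma$ then has first coordinate at least $c$.

Fix $\nu>0$ with $\nu|C_2|\le1$. On the cone $|b|\le\nu a$ we have $y\ge0$. Along $\dot\xi=A(t)\xi$, at a nonzero boundary point of the cone,
$$\frac d{dt}(|b|-\nu a)\le-(\beta'-\beta)\nu a+o(1)\,a<0.$$
So the cone is invariant when $\|p\|$ is small.

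There is a $t_0$ at which all columns of $e^{At_0}\Gamma$ lie in the interior of the cone. For small $\|p\|$, the same is true of $\Phi(t'+t_0,t')\Gamma(t')$. Hence $k_p(t,t')\ge0$ for $t-t'\ge t_0$. For $t-t'\le t_0$, this inequality follows from (10) and $e_q\ge ce^{-\beta t_0}\mathbf 1$. The kernel in (10) is therefore nonnegative, and the controller is overshoot-free. $\Box$

### 5.2 Lower bounds for all controllers

Call a Lipschitz disturbance on $[0,N]$ with $p(0)=0$ *invisible* if $p_S=-H_U^T*p_U$, that is, if $H^T*p=0$.

**Lemma 2.** *Let $p\ne0$ be invisible on $[0,N]$. Every admissible controller satisfies*
$$\mathrm{Lag}\ge\frac{|\mathbf 1^Tp(N)|}{\|\dot p\|}.$$
*If $M_s>0$, it also satisfies $\mathrm{Nad}\ge|\omega_p(N)|/\operatorname{Var}(p)$, where $\omega_p$ solves (3) with $y=\mathbf 1^Tp$.*

*Proof.* Put $\vartheta_S=0$ and $\vartheta_U=Z_{UU}^{-1}*p_U$. Then $\vartheta$ is Lipschitz, and invisibility gives $M\ddot\vartheta+D\dot\vartheta+L\vartheta=p$.

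Let $\Pi_i(\theta)=\sum_jB_{ij}\sin(\theta_i-\theta_j)$, and define
$$p^\varepsilon=\varepsilon p+\Pi(\theta^*+\varepsilon\vartheta)-\Pi(\theta^*)-\varepsilon L\vartheta.$$
Then $\theta=\theta^*+\varepsilon\vartheta$ solves the nonlinear system (1) with disturbance $p^\varepsilon$ and input $u^*$. It lies in $\Theta$ for small $\varepsilon$. Since $\theta_S\equiv\theta_S^*$, it is a closed-loop trajectory for every admissible controller.

We have $\mathbf 1^T\Pi=0$ and $\mathbf 1^TL=0$, so $y=\varepsilon\mathbf 1^Tp$. Also $\|\dot p^\varepsilon-\varepsilon\dot p\|=O(\varepsilon^2)$. Letting $\varepsilon\to0$ proves both inequalities. $\Box$

**Lemma 3.** *Every admissible controller has $\mathrm{Lag}\ge T^*$ and $\mathrm{Lag}\ge\tau/3$. If $M_s>0$, it also has $\mathrm{Nad}\ge\tau/(3(M_s+\tau D_s))$.*

*Proof.* First, we prove $\mathrm{Lag}\ge T^*$. We have
$$e_q=e_0+H*f,\qquad f(s)=\frac{\mathbf 1-q(s)}{s}.$$
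These functions $f$ are dense in $L^1(\mathbb R_+;\mathbb R^S)$. Indeed, adding to $f$ any vector combination of the functions $t^ke^{-t}$, $k\ge1$, keeps $q$ in $\mathcal Q$, and such combinations are dense. Thus $T^*$ is the distance, in the norm $\|\cdot\|_*$, from $e_0$ to the subspace $H*L^1$.

By Theorem A.2 there is a function $w$ with $\|w\|\le1$ that annihilates this subspace and satisfies $\int_0^\infty e_0^Tw\,dt=T^*$. The annihilation property says that
$$w_S(t)=-\int_{[0,\infty)}H_U(dt')^T\,w_U(t+t')\quad\text{for almost every }t\ge0. \tag{14}$$

Define an invisible disturbance on $[0,N]$ by
$$\dot p_U(t)=\frac tN\,w_U(N-t),\qquad p_U(0)=0,\qquad p_S=-H_U^T*p_U.$$
The impulse response of $H_U$ has a finite first moment, and $|(t-t')_+-t|\le t'$. Hence (14) gives, uniformly for almost every $t\in[0,N]$,
$$\dot p_S(t)=-\int H_U(dt')^T\,\frac{(t-t')_+}{N}\,w_U(N-t+t')=\frac tN\,w_S(N-t)+O(1/N).$$
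Therefore $\|\dot p\|\le1+O(1/N)$.

Invisibility gives $h^T*p=0$, so $\mathbf 1^Tp=e_0^T*\dot p$. Since $e_0$ vanishes on $S$,
$$\mathbf 1^Tp(N)=\int_0^N\Big(1-\frac tN\Big)e_0(t)^Tw(t)\,dt\longrightarrow T^*.$$
Lemma 2 now gives $\mathrm{Lag}\ge T^*$.

Second, we prove the explicit bounds. Assume $\tau>0$, and put
$$R(s)=L_{UU}^{-1}(M_{UU}s^2+D_{UU}s).$$
By (5) and $L\mathbf 1=0$,
$$h_U(s)=\mathbf 1-R(s)h_U(s). \tag{15}$$
Let $\sigma=1/\tau$. By Lemma A.1, the matrices $H(\sigma)$ and $R(\sigma)$ are entrywise nonnegative. By (8), some row of $R(\sigma)$ has sum one. That row of (15) excludes the possibility that all components of $h_U(\sigma)$ exceed $1/2$. So there is a $j\in U$ with
$$\eta:=h_j(\sigma)\in[0,1/2].$$

Take the invisible disturbance with $p_j=e^{\sigma t}-1$ and with all other components in $U$ equal to zero. For $i\in S$,
$$p_i=-H_{ji}(\sigma)e^{\sigma t}+O(1),\qquad \dot p_i=-\sigma H_{ji}(\sigma)e^{\sigma t}+O(1).$$
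On $[0,N]$, as $N\to\infty$, this gives
$$\|\dot p\|\sim\sigma(1+\eta)e^{\sigma N},\qquad \operatorname{Var}(p)\sim(1+\eta)e^{\sigma N},$$
$$\mathbf 1^Tp(N)\sim(1-\eta)e^{\sigma N},\qquad \omega_p(N)\sim\frac{(1-\eta)e^{\sigma N}}{M_s\sigma+D_s}.$$
Since $(1-\eta)/(1+\eta)\ge1/3$, Lemma 2 proves both bounds. $\Box$

### 5.3 A fast filter

**Lemma 4.** *If $\tau>0$, the filter of Theorem 1(d) satisfies $\|e_q\|_*\le6\tau\log_2(4\kappa)$.*

*Proof.* Choose the unit of time so that $\tau=1$, which leaves $\kappa$ unchanged. In this proof, $M$, $D$ and $L$ denote the blocks indexed by $U$, and $f$ denotes the restriction of $e_0$ to $U$.

By (8), the nonnegative matrix $L^{-1}(M+D)$ has row sums at most one. Hence $M+D\preceq L$. By (7), we also have $M\preceq\kappa D$.

First, we prove the rough bound $\|f\|_*\le6\kappa$. By (15),
$$f(s)=Z_{UU}(s)^{-1}(Ms+D)\mathbf 1.$$
Thus $M\ddot f+D\dot f+Lf=0$ for $t>0$, with $f_i(0)=1$ at the nodes that are not passive and $\dot f_i(0)=0$ at the machines. Put $F(t)=-\int_t^\infty f$. Then
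$$M\dot f+Df+LF=0,\qquad F(0)=-d.$$

Let $a=f^TMf$, $b=F^TLF$ and $\alpha=1/(2\kappa)$, and define
$$W=\frac{a+b}{2}+\alpha\Big(F^TMf+\frac12F^TDF\Big).$$
Since $M+D\preceq L$, the bracket has modulus at most $(a+b)/2$. Thus $0\le W\le a+b$. Since $0\le d\le\mathbf 1$,
$$W(0)\le\mathbf 1^TM\mathbf 1+d^TD\mathbf 1\le\kappa D_{\min}.$$
Using $\alpha a\le\frac12f^TDf$, we obtain
$$\dot W=-f^TDf+\alpha a-\alpha b\le-\tfrac12f^TDf-\alpha b\le-\alpha W.$$

At a passive node, $f_i$ is a weighted average of the neighboring values, with value zero on $S$. The maximum principle gives $|f|_\infty^2\le f^TDf/D_{\min}$. Hence
$$\int_t^\infty|f|_\infty^2\le\frac{2W(t)}{D_{\min}}\le2\kappa e^{-t/(2\kappa)}.$$
The Cauchy–Schwarz inequality on successive intervals of length $2\kappa$ now gives
$$\|f\|_*\le2\kappa\sum_{k\ge0}e^{-k/2}\le6\kappa.$$

Second, we show that each second-order factor of the filter halves the contribution of this bound. Let $\chi(s)=(1+3s)^{-2}$, whose impulse response is the probability density $te^{-t/3}/9$. The impulse responses of $s\chi$ and $s^2\chi$ are measures of total variation $2/(3e)$ and $(2+2e^{-2})/9$, respectively. These two numbers sum to less than $1/2$.

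The matrices $L^{-1}M$ and $L^{-1}D$ are nonnegative with row sums at most one. Therefore
$$\|\chi R\,g\|_*\le\tfrac12\|g\|_*\ \text{ for all }g,\qquad
\|\chi\,(ms+d)\|_*\le1+\frac2{3e}<\frac54.$$
Iterating the identity $f=ms+d-Rf$ and multiplying by $\chi^K$ gives
$$\chi^Kf=\sum_{k=0}^{K-1}\chi^{K-1-k}(-\chi R)^k\chi\,(ms+d)+(-\chi R)^Kf.$$
Hence $\|\chi^Kf\|_*\le5/2+6\kappa2^{-K}$.

Finally,
$$e_q=\frac{1-\chi^K}{s}\,\mathbf 1+\chi^Ke_0.$$
The scalar factor in the first term is the tail function of a probability distribution with mean $6K$. Writing $K=\log_2\kappa+x$ with $0<x\le1$, we conclude that
$$\|e_q\|_*\le6\log_2\kappa+6(x+2^{-x})+\tfrac52\le6\log_2\kappa+\tfrac{23}2<6\log_2(4\kappa).\qquad\Box$$

### 5.4 Removal of the overshoot

Let $\varphi$ be a scalar filter with $\varphi(0)=1$. Replacing $q$ by $\varphi q$ changes the error vector $e=e_q$ into
$$e^\varphi=\frac{1-\varphi}{s}\,\mathbf 1+\varphi e.$$
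The next lemma applies to any error vector and uses no property of power systems.

**Lemma 5.** *Let $e:[0,\infty)\to\mathbb R^n$ be measurable, bounded and exponentially decaying, with $T=\|e\|_*>0$. For every sufficiently small $\beta>0$ and every $\varepsilon>0$, there are a constant $c>0$ and a strictly proper real rational $\varphi$ with $\varphi(0)=1$ such that*
$$e^\varphi(t)\ge ce^{-\beta t}\mathbf 1\quad(t\ge0),\qquad \|e^\varphi\|_*\le8T+\varepsilon.$$
*The filter has a simple pole at $-\beta$, and its other poles lie in $(-\infty,-2\beta]$.*

*Proof.* For an impulse response $g$ with integral one, the transformed error is
$$e^g_j=\Psi+g*e_j,\qquad \Psi(t)=\int_t^\infty g.$$

First, we construct a response $g$, not necessarily rational, for which $\Psi$ dominates $|g*e_j|$ for every $j$. Put $E(t)=|e(t)|_\infty$ and $\Delta=3T$, and define the measure
$$\mu=\sum_{k\ge0}(E/\Delta)^{*k}$$
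on $[0,\infty)$. It has a unit atom at zero and total mass $3/2$.

On the whole real line, let $b(t)=e^{-|t|/\Delta}$ and $\psi=b*\mu$. Then
$$\psi(0)\ge1,\qquad|\dot\psi|\le\psi/\Delta,\qquad E*\psi=\Delta(\psi-b)\le\Delta\psi.$$
For $t\ge0$, set $\Psi=\psi/\psi(0)$ and $g=-\dot\Psi$. The function $g$ has integral one, and
$$|g*e_j|\le\frac{E*\psi}{\Delta\,\psi(0)}\le\Psi.$$
Thus $e^g\ge0$. Moreover,
$$\int_0^\infty\psi\,dt=\Delta\int(2-e^{-t/\Delta})\,\mu(dt)=\Delta\,(3-\psi(0))\le2\Delta.$$
It follows that $\int_0^\infty\Psi\le6T$ and $\int_0^\infty|g|\le2$. Hence
$$\|e^g\|_*\le6T+2T=8T.$$

Second, we make the filter rational and the inequality strict. Choose $\gamma\in(0,1/(2\Delta))$ with $\int_0^\infty E(t)e^{\gamma t}dt<\Delta$. Then $\int e^{\gamma t}\mu(dt)<\infty$. Since $b(t)\le e^{-\gamma t}$ on the real line, $\psi$ and $g$ are $O(e^{-\gamma t})$. The function $g$ is also continuous on $[0,\infty)$, because $\mu$ has an integrable density apart from its atom at zero.

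Fix $\beta\in(0,\gamma)$ and $\zeta>0$. Apply the Weierstrass theorem to $e^{\beta t}g(t)$ in the variable $e^{-\beta t}$. It gives a finite sum $g_1=\sum_{k\ge2}c_ke^{-k\beta t}$ which, after a small adjustment of $c_2$, satisfies
$$\int_0^\infty g_1=1,\qquad|g-g_1|\le\zeta e^{-\beta t}.$$
Consequently,
$$|e^{g_1}(t)-e^g(t)|_\infty\le\zeta(\beta^{-1}+\Delta)e^{-\beta t}.$$

The response $g_2=\beta e^{-\beta t}$ satisfies $|g_2*e_j|\le\beta\Delta e^{-\beta t}\le\frac12e^{-\beta t}$. Thus
$$\tfrac12e^{-\beta t}\le e_j^{g_2}(t)\le\tfrac32e^{-\beta t}.$$
Let $\varphi=(1-\eta)g_1+\eta g_2$ with $0<\eta<1$. Then
$$e_j^\varphi(t)\ge\Big(\frac\eta2-\zeta(\beta^{-1}+\Delta)\Big)e^{-\beta t},\qquad
\|e^\varphi\|_*\le8T+\frac{3\eta}{2\beta}+\frac{\zeta(\beta^{-1}+\Delta)}{\beta}.$$
Choosing first $\eta$ and then $\zeta$ sufficiently small proves the lemma. $\Box$

**Remark 2.** In any stable linear plant under internal model control, multiplying the controller parameter by $\varphi$ preserves stability and multiplies every response from disturbance to control by $\varphi$. Lemma 5 therefore gives the same factor 8 for stable linear models with losses, governors or delays. It suffices that the step responses, normalized by their nonzero final values, converge exponentially.

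### 5.5 Proofs of the theorems

*Proof of Theorem 1.* Part (a) is contained in Lemma 1, and part (b) follows from (a) and Lemma 3.

For (c), choose $q_0\in\mathcal Q$ with $\|e_{q_0}\|_*\le T^*+\varepsilon/16$. This norm is positive because $e_{q_0}(t)\to\mathbf 1$ as $t\downarrow0$. Apply Lemma 5 to $e_{q_0}$ with tolerance $\varepsilon/2$. Take $\beta$ so small that all closed-loop eigenvalues for $q_0$ have real part less than $-\beta$.

Realize $q=\varphi q_0$ by placing a minimal realization of $\varphi$ after the scalar output of the original filter. This adds exactly the poles of $\varphi$ to the closed-loop spectrum. By Lemma 1, the resulting controller is overshoot-free and has lag at most $8T^*+\varepsilon$.

For $\tau>0$, part (d) follows from (a) and Lemmas 3 and 4. For $\tau=0$ we have $h\equiv\mathbf 1$. The filters $q_i=k/(s+k)$ then have lag $1/k$, so $T^*=0$.

The lower bound in (e) is in Lemma 3. For the upper bound, (3) and (10) give
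$$M_s|\omega_s(t)|\le\int_0^t|y|\le(\|e_q\|_*+o(1))\operatorname{Var}(p).\qquad\Box$$

*Proof of Theorem 2.* The measured tie-line flows occur in both (1) and (4) and cancel on subtraction. Hence (11)–(13) hold in each area with internal lines only. The closed-loop Jacobian is again block triangular and Hurwitz. At equilibrium, (12) gives $\sum_{i\in A_\ell}(p_i+u_i-u_i^*)=0$ for each $\ell$. Summing (1) over the network and then over each area proves (a).

If $p=0$ in $A_\ell$, its true and simulated unmeasured angles solve the same equations with the same initial data. They are driven by the same sensor angles, tie-line flows and inputs. By uniqueness they coincide. Then (11) gives $r=0$ in that area, so its filter stays at rest. This proves (b).

If the disturbance is confined to $A_\ell$, all other controllers stay at rest by (b). Lemma 1 and the proof of Theorem 1(c) then apply to the whole network together with the controller of $A_\ell$. This proves (c). $\Box$

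## 6 Examples

In this section $P=0$, $u^*=0$ and $\theta^*=0$, and the costs are quadratic.

### 6.1 Two networks with two nodes

*Omitting the unmeasured terms can cause instability.* Take two identical machines with inertia $M$ and damping $D$, joined by a line of unit weight. Measure the first and control the second. Dropping the unmeasured terms from PIAC gives $\dot u_s=-k(M\dot\omega_1+D\omega_1)$. The linearized loop has the characteristic polynomial
$$(Ms+D)(Ms^3+Ds^2+2s+k),$$
so it is unstable for $k>2D/M$. The control law (4) with $q=k/(s+k)$ is locally exponentially stable for every $k>0$.

*The factor 8 in Theorem 1(c) cannot be replaced by a number below 2.* Join a sensor node 1 by a unit line to an unmeasured node 2 with $M_2=0$ and $D_2=\tau$. Then $h_2=1/(1+\tau s)$, and every $q\in\mathcal Q$ satisfies
$$\int_0^\infty e_{q,2}\,dt-\int_0^\infty e_{q,1}\,dt=\tau.$$
An overshoot-free filter has $e_q\ge0$ by (10), so its lag is at least $\tau$.

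On the other hand, $f=-e^{-2t/\tau}$ gives
$$e_0+H*f=(-e^{-2t/\tau},\,e^{-2t/\tau})^T.$$
The distance formula in the proof of Lemma 3 shows that $T^*\le\tau/2$.

### 6.2 The logarithm is necessary

**Theorem 3.** *There are constants $c,C>0$ with the following property. For every sufficiently large integer $N$, there are two networks with the same $M_{UU}$, $D_{UU}$ and $L_{UU}$ such that*
$$\tfrac13\le\tau\le2,\qquad cN\le\log\kappa\le CN.$$
*The first has $T^*\ge cN$, and the second has $T^*\le C$.*

Both sides of (9) are therefore attained up to constants. No formula in these three matrices can determine $T^*$ within a constant factor.

*Proof.* Let $U$ be a complete tree of height $N$ in which each inner node has four children. Its lines have unit weight, and its nodes have $M_i=1$ and $D_i=1/4$. Give each node $j$ one additional line to a sensor. Its weight $w_j$ is 5 at the leaves, 2 at the root, and 1 elsewhere, so every diagonal entry of $L_{UU}$ equals 6.

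In the first network, all additional lines end at one sensor. In the second, each ends at its own sensor. The sensors are controlled, frequency dependent nodes.

Since $L_{UU}\mathbf 1\ge\mathbf 1$ and the diagonal entries equal 6, we have $1/6\le m_j\le1$. Also $d=m/4$ and $\kappa=|U|(1+4/\tau)$. This gives the bounds on $\tau$ and $\kappa$.

In the second network, assign to the sensor of node $j$ the filter
$$\frac{1+(s^2+s/4)/w_j}{(1+s)^3}.$$
Then $H_Uq=(1+s)^{-3}\mathbf 1$. Every component of $e_q$ is one of four fixed integrable functions, so $T^*\le C$.

In the first network, $h$ depends only on the level $\ell$, counted from the leaves. With $z=s^2+s/4+6$,
$$zh_\ell=4h_{\ell-1}+h_{\ell+1}+1\quad(0\le\ell\le N),\qquad h_{-1}=h_{N+1}=1.$$
Consider $s=\mathrm i\nu$ with $\nu\in I=[2.3,2.5]$, where $|z|\le1$. Put $a=1/(z-5)$ and $x_\ell=(h_\ell-a)/(1-a)$. Then $|a|\le1/4$, and
$$zx_\ell=4x_{\ell-1}+x_{\ell+1},\qquad x_{-1}=x_{N+1}=1.$$

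Define $Q_0=1$, $Q_1=z$ and $Q_{\ell+1}=zQ_\ell-4Q_{\ell-1}$. Induction gives
$$|Q_\ell|\le3^\ell,\qquad Q_{\ell+1}x_\ell=4^{\ell+1}+Q_\ell x_{\ell+1}.$$
Taking $\ell=N$ yields $|x_N|\ge(4/3)^{N+1}-1/3$. Hence
$$|h_N(\mathrm i\nu)|\ge(4/3)^N-\tfrac12\ge\tfrac12(4/3)^N,\qquad\nu\in I. \tag{16}$$

Let $q\in\mathcal Q$ have lag $T$. By (6), for $\operatorname{Re}s\ge0$,
$$|1-q(s)|\le T|s|,\qquad|1-h_N(s)q(s)|\le T|s|.$$
The function $G(s)=q(s)/(\sqrt2\,(1+Ts))$ thus has modulus at most one on the imaginary axis. By (16), it has modulus at most $2(3/4)^N$ on $\mathrm iI$. At $\sigma=1/(2T)$ it satisfies $|G(\sigma)|\ge1/(3\sqrt2)>1/5$. Theorem A.3 gives
$$\log5\ge\big(N\log\tfrac43-\log2\big)\,\frac1\pi\int_I\frac{\sigma\,d\nu}{\sigma^2+\nu^2}.$$
By (9), $T\ge1/9$, so $\sigma$ is bounded. The integral is therefore at least a positive absolute constant times $1/T$. This proves $T\ge cN$ for large $N$. $\Box$

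## 7 Conclusion

For small disturbances of a lossless network with known parameters, the optimal lag of secondary frequency control is determined by the network and its sensors. It equals the time $\tau$ up to a logarithmic factor, which cannot be removed in general. An extension of PIAC approaches the optimum from any sensor set while retaining economic dispatch, and its multi-area form keeps the areas decoupled. Requiring no overshoot increases the optimal lag by a factor of at most 8.

The performance bounds are local, and the overshoot-free responses need not be monotone. Unlike PIAC with complete measurements, the control law uses the line parameters. The effects of model errors, noise and large disturbances on the achievable lag remain to be determined, as does the best constant between 2 and 8 in Theorem 1(c).

## Appendix A Preliminaries

**Lemma A.1.** *For real $s\ge0$, the matrix $Z_{UU}(s)$ is positive definite and has an entrywise nonnegative inverse. The transfer matrix $Z_{UU}^{-1}$ is proper and stable. The system $M\ddot\vartheta+D\dot\vartheta+L\vartheta=0$ is exponentially stable modulo constant multiples of $\mathbf 1$.*

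*Proof.* Every proper principal submatrix of a connected Laplacian is positive definite. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. This proves the first statement. It also allows the passive nodes to be eliminated, which gives a state-space realization of $Z_{UU}^{-1}$ and proves properness.

Suppose that $Z(s)x=0$, or that $Z_{UU}(s)x=0$ with $x$ extended by zero on $S$, where $x\ne0$. Then
$$(x^*Mx)s^2+(x^*Dx)s+x^*Lx=0.$$
If $x^*Dx=0$, then $x^*Mx=0$ and hence $x^*Lx=0$. The vector $x$ is then a nonzero constant, which contradicts $D_s>0$. Thus $x^*Dx>0$. It follows that either $\operatorname{Re}s<0$, or $s=0$ and $x$ is constant.

The second case cannot occur for $Z_{UU}$. For $Z$, the zero eigenvalue is simple, since a solution $t\mathbf 1+x$ would give $D\mathbf 1+Lx=0$ and hence $D_s=0$. $\Box$

**Theorem A.2 (Hahn–Banach distance formula [20]).** *Let $X$ be a linear subspace of $L^1(\mathbb R_+;\mathbb R^n)$ with the norm $\|\cdot\|_*$, and let $e\in L^1$. There is a measurable $w$ with $\|w\|\le1$ such that $\int w^Tx=0$ for all $x\in X$ and $\int w^Te=\operatorname{dist}(e,X)$.*

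**Theorem A.3 (Poisson inequality [21]).** *If $G$ is a nonzero, proper and stable rational function and $\sigma>0$, then*
$$\log|G(\sigma)|\le\frac1\pi\int_{-\infty}^\infty\log|G(\mathrm i\nu)|\,\frac{\sigma\,d\nu}{\sigma^2+\nu^2}.$$
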